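# A Short Proof of the Likelihood Approximation Theorem for Score-Matching Representatives under Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## 1. Approximating the Maximum Likelihood

Representative approaches, introduced by Li and Yang [1], fit a generalized linear model (GLM) to massive data by replacing each data block with one weighted artificial point. To select a model by AIC or BIC in this way, one must recover the maximized log-likelihood of the full data. Zheng, Li and Yang [2] justified this for their response-aided score-matching representative (RASMR) approach.

Let $l$ and $\tilde l$ be the log-likelihoods of the full data and of the representatives, with maximizers $\hat\beta$ and $\tilde\beta$. Let $\tilde\Delta$ be the largest distance from a predictor vector to its representative. Theorems 1 and 2 in [2] assert, respectively, that

$$
l(\tilde\beta)-l(\hat\beta)=O(\tilde\Delta^{1/2})
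\quad\text{and}\quad
\tilde l(\tilde\beta)-l(\hat\beta)=O(\tilde\Delta^{1/2})
\qquad\text{as }\tilde\Delta\to0. \tag{1}
$$

We take the setting of (1) from its proof in Section S6 of the Supplementary Materials of [2] and from the theorem of [1] invoked there. That is, $l$ is twice differentiable and strictly concave on a compact set $C$, its maximum is interior, and each representative response is the mean response of its block.

The proof in [2] goes through the parameters. It first imports the rate $\|\tilde\beta-\hat\beta\|=O(\tilde\Delta^{1/2})$ from Theorem 3.2 in [1] (Theorem 2.2 in the 2018 preprint). A gradient bound converts this into a rate for $l$. A Taylor expansion with remainders and a blockwise Cauchy–Schwarz inequality then bound $\tilde l-l$ uniformly, and the two estimates are added.

In this note, we show that the parameter theorem can be removed altogether. Two uniformly close functions have close maxima, wherever those maxima are attained. Both parts of (1) thus follow from the one-variable mean value theorem and a single chain of inequalities. The proof uses no concavity, second derivative, or interior maximum, and it improves the rate to $O(\tilde\Delta)$.

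Neither ingredient is new. The uniform bound on $\tilde l-l$, together with the use of the mean response to obtain it, appears as (S6.1) in [2], and we reprove it more briefly. Comparing optimal values through a uniform bound is classical in perturbation analysis (see, for example, [3]) and is the usual way to apply coresets (see, for example, [4]). A similar Lipschitz bound is used in [5] to compare the lifted and ordinary hinge losses. Our contribution is the observation that these steps alone give (1), at a better rate.

## 2. A Direct Bound for the Maximized Log-Likelihood

In this section, we fix the notation and state the main result. All proofs are given in Section 4.

Consider data $(\mathbf X_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,N$, and a GLM with link $g$, cumulant function $b$, and fixed dispersion $\phi$ (see, for example, [6]). The linear predictor ranges over an open interval $H$, such as $\mathbb R$ or $(0,\infty)$. Let $G=g^{-1}$, $\theta=(b')^{-1}\circ G$, and $\nu=\theta'/a(\phi)$. As in [2], $G$ and $\nu$ are continuous. The log-likelihood of one observation and its derivative are

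$$
f(y,\eta)=\frac{y\,\theta(\eta)-b(\theta(\eta))}{a(\phi)},
\qquad
\psi(y,\eta)=\frac{\partial f}{\partial\eta}(y,\eta)=[y-G(\eta)]\,\nu(\eta).
$$

Let $I_1,\dots,I_K$ partition $\{1,\dots,N\}$. The $k$th block has size $n_k$, mean response $\bar y_k$, and representative $(n_k,\tilde{\mathbf X}_k,\tilde y_k)$. Then

$$
l(\beta)=\sum_{i=1}^N f(y_i,\mathbf X_i^T\beta),\qquad
\tilde l(\beta)=\sum_{k=1}^K n_k f(\tilde y_k,\tilde{\mathbf X}_k^T\beta),\qquad
\tilde\Delta=\max_k\max_{i\in I_k}\|\mathbf X_i-\tilde{\mathbf X}_k\|.
$$

As in the block contributions compared in [2], the terms $c(y_i,\phi)$, which are free of $\beta$, are omitted from both functions.

Let $C\subset\mathbb R^p$ be a nonempty compact set on which $l$ is defined. The values $\mathbf X_i^T\beta$, for $1\le i\le N$ and $\beta\in C$, form a compact subset of $H$. Fix $r>0$ and a compact interval $J\subset H$ containing every point within distance $r$ of this subset. Set

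$$
R=\max_{\beta\in C}\|\beta\|,\qquad L=\max_i\max_{\eta\in J}|\psi(y_i,\eta)|.
$$

These constants depend on neither the partition nor the representatives. For $i\in I_k$ and $\beta\in C$, we have

$$
|\tilde{\mathbf X}_k^T\beta-\mathbf X_i^T\beta|\le R\tilde\Delta. \tag{2}
$$

Once $R\tilde\Delta\le r$, all these linear predictors lie in $J$. Hence, $l$ and $\tilde l$ are continuous on $C$, and we let $\hat\beta$ and $\tilde\beta$ be any of their respective maximizers over $C$.

**Theorem 1.** *Suppose $\tilde y_k=\bar y_k$ for all $k$ and $R\tilde\Delta\le r$. Then, with $\varepsilon=NLR\tilde\Delta$,*

$$
0\le l(\hat\beta)-l(\tilde\beta)\le2\varepsilon
\qquad\text{and}\qquad
|\tilde l(\tilde\beta)-l(\hat\beta)|\le\varepsilon. \tag{3}
$$

Since $\tilde\Delta\le\tilde\Delta^{1/2}$ for $\tilde\Delta\le1$, Theorem 1 contains both parts of (1). It also shows that AIC or BIC computed from the representatives, with the full-data penalty, is within $2\varepsilon$ of its full-data value. For logistic regression, $H=\mathbb R$ and $|\psi(y_i,\eta)|\le1$, so (3) holds with $\varepsilon=NR\tilde\Delta$ for every $\tilde\Delta$.

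## 3. More on Theorem 1

In this section, we discuss the scope and the sharpness of Theorem 1. None of this material is needed for its proof.

### 3.1. Weighted Representative Responses

The identity $\tilde y_k=\bar y_k$, which the proof in [2] also uses, holds for mean representatives. It holds for RASMR under Bernoulli models as well, because the response-aided split makes the response constant on each block.

In other models, a score-matching response is a weighted mean. By construction [1,2], the representative satisfies

$$
n_k\,\psi(\tilde y_k,\tilde{\mathbf X}_k^T\beta^\circ)\,\tilde{\mathbf X}_k
=\sum_{i\in I_k}\psi(y_i,\mathbf X_i^T\beta^\circ)\,\mathbf X_i \tag{4}
$$

at the current iterate $\beta^\circ$. Remark 3.1 in the preprint of [1] notes that $\tilde y_k$ is close to $\bar y_k$ when the block's mean linear predictor stays away from zero. Working from (4) avoids that restriction.

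**Theorem 2.** *Suppose $\nu$ is continuously differentiable and nowhere zero, and $\mathbf X_i\ne0$ for all $i$. Suppose (4) holds for all $k$ at some $\beta^\circ\in C$. Then, for all sufficiently small $\tilde\Delta$, (3) holds with $\varepsilon=M\tilde\Delta$, where $M$ does not depend on the partition, the representatives, or $\beta^\circ$.*

The condition on $\nu$ holds for all the normal, Bernoulli, Poisson, gamma, and inverse Gaussian models in Section S6 of [2]. The condition on $\mathbf X_i$ is automatic when the model has an intercept.

### 3.2. Maximizing without the Constraint

The proof in [2] treats $\tilde\beta$ as a point of $C$. An unconstrained maximizer that lies in $C$ is a maximizer over $C$, so it is already covered. When $\tilde l$ is concave, as it is for every canonical link, membership in $C$ need not be assumed.

**Corollary 1.** *In the setting of Theorem 1 or 2, suppose $\hat\beta$ is the unique maximizer of $l$ over $C$ and is interior to $C$. If $\tilde l$ is concave on its domain and $\tilde\Delta$ is sufficiently small, then the unconstrained maximizers of $\tilde l$ are exactly its maximizers over $C$.*

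### 3.3. Sharpness of the Rate

**Example 1.** Consider the normal model with the identity link and unit variance. Take $p=1$, $C=[0,2]$, and the data points $(1,0)$ and $(1,2)$. Treat each point as a block, keep its response, and let $\tilde X_1=1-\delta$ and $\tilde X_2=1+\delta$, where $0<\delta<1$. Then $\tilde\Delta=\delta$ and

$$
l(\beta)=2\beta-\beta^2,\qquad \tilde l(\beta)=2(1+\delta)\beta-(1+\delta^2)\beta^2.
$$

Thus, $\tilde l(\tilde\beta)-l(\hat\beta)=2\delta/(1+\delta^2)$. The order of the second bound in (3) is therefore optimal over the representatives allowed in Theorem 1, although particular constructions may do better.

## 4. Proofs

**Proof of Theorem 1:** Since $f$ is affine in $y$, we have $n_kf(\bar y_k,\eta)=\sum_{i\in I_k}f(y_i,\eta)$. By the mean value theorem, each $f(y_i,\cdot)$ is $L$-Lipschitz on $J$. Hence, by (2), for every $\beta\in C$,

$$
|\tilde l(\beta)-l(\beta)|
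\le\sum_{k=1}^K\sum_{i\in I_k}\big|f(y_i,\tilde{\mathbf X}_k^T\beta)-f(y_i,\mathbf X_i^T\beta)\big|
\le NLR\tilde\Delta=\varepsilon. \tag{5}
$$

Using in turn (5), the maximality of $\tilde\beta$, (5) again, and the maximality of $\hat\beta$, we obtain

$$
l(\hat\beta)-\varepsilon\;\le\;\tilde l(\hat\beta)\;\le\;\tilde l(\tilde\beta)\;\le\;l(\tilde\beta)+\varepsilon\;\le\;l(\hat\beta)+\varepsilon. \tag{6}
$$

Both statements in (3) can be read from (6). $\square$

**Proof of Theorem 2:** Let $m=\min_i\|\mathbf X_i\|>0$, $D=\max_i\|\mathbf X_i\|$, $\nu_0=\min_J|\nu|>0$, and $L'=\max_i\max_{\eta\in J}|\partial_\eta\psi(y_i,\eta)|$. Assume $R\tilde\Delta\le r$ and $\tilde\Delta\le m/2$. Write $\eta_i=\mathbf X_i^T\beta^\circ$ and $\tilde\eta_k=\tilde{\mathbf X}_k^T\beta^\circ$. Subtracting each side of (4) from $\sum_{i\in I_k}\psi(y_i,\tilde\eta_k)\tilde{\mathbf X}_k$ gives

$$
n_k(\bar y_k-\tilde y_k)\,\nu(\tilde\eta_k)\,\tilde{\mathbf X}_k
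=\sum_{i\in I_k}\Big\{\psi(y_i,\tilde\eta_k)(\tilde{\mathbf X}_k-\mathbf X_i)
+\big[\psi(y_i,\tilde\eta_k)-\psi(y_i,\eta_i)\big]\mathbf X_i\Big\}.
$$

Each summand has norm at most $(L+L'RD)\tilde\Delta$, while $\|\tilde{\mathbf X}_k\|\ge m/2$. Therefore,

$$
|\tilde y_k-\bar y_k|\le A\tilde\Delta,\qquad\text{where } A=\frac{2(L+L'RD)}{m\nu_0}.
$$

Let $B=\max_J|\theta/a(\phi)|$. Replacing every $\tilde y_k$ with $\bar y_k$ changes $\tilde l$ by at most $NAB\tilde\Delta$ on $C$, and (5) applies after the replacement. Thus, $|\tilde l-l|\le M\tilde\Delta$ on $C$ with $M=N(LR+AB)$, and (6) holds with $\varepsilon=M\tilde\Delta$. $\square$

**Proof of Corollary 1:** By compactness, $\gamma=l(\hat\beta)-\max_{\partial C}l>0$. Take $\tilde\Delta$ so small that $2\varepsilon<\gamma$. Since $|\tilde l-l|\le\varepsilon$ on $C$, every $\beta'\in\partial C$ satisfies

$$
\tilde l(\beta')\le l(\hat\beta)-\gamma+\varepsilon<l(\hat\beta)-\varepsilon\le\tilde l(\hat\beta).
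$$

The domain of $\tilde l$ is convex because $H$ is an interval. Suppose some $\beta\notin C$ in this domain had $\tilde l(\beta)\ge\tilde l(\hat\beta)$. By concavity, $\tilde l\ge\tilde l(\hat\beta)$ on the segment from $\hat\beta$ to $\beta$. This segment meets $\partial C$, which is a contradiction. Hence, $\tilde l<\tilde l(\hat\beta)\le\max_C\tilde l$ outside $C$. $\square$
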